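\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccot}{arccot}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ydc}{Y_{\mathrm{dc}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ob}{\bar\omega}

\begin{document}

\title{Uniform Validity of High-Fidelity Order Reduction for Small-Signal Stability Assessment of Unloaded Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Droop-controlled microgrids are often studied with the high-fidelity model of Vorobev \emph{et al.}, which keeps three states per inverter and represents line dynamics by one Taylor term. This paper determines when its stability verdict can be trusted. We consider RL networks of any size and topology, with nonuniform $R/X$ ratios in a fixed range, linearized at zero power flow. Let $\tau$ be the shortest active-power filter constant. We prove that the reduced and full electromagnetic models can disagree only if relative changes of order $\tau^{-1/2}$ in the inverters' damping and inertia give each model an undamped oscillation. The bound is explicit and holds for all frequency droop gains. It requires one index $\nu$, formed from the voltage loops and the DC conductance of the network, to be below one. The threshold is sharp: for every $\nu>1$, the reduced model approves some unstable systems by a margin that does not shrink as $\tau$ grows. The rate $\tau^{-1/2}$ is optimal among all models built from the same network data. We also bound the error in frequency transients. Finally, a two-inverter example shows that the result does not extend to arbitrary loaded operating points.
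\end{abstract}

\begin{IEEEkeywords}
Backward error, droop control, line dynamics, microgrids, model order reduction, reciprocity.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Line currents in a low-voltage network settle within milliseconds, yet they can decide whether a group of droop-controlled inverters is stable. Models that treat these currents as algebraic variables may therefore approve unstable designs \cite{mariani}. Perturbative corrections were proposed in \cite{iyer,guo}. Vorobev, Huang, Al Hosani, Kirtley and Turitsyn \cite{source} expanded the network admittance to first order in the Laplace variable and obtained a model with three states per inverter. Their model explains why short lines and small inverters harm stability, and it was later used to derive local design rules \cite{rules}.

The question that motivated \cite{source} was whether a reduction can return the wrong stability verdict. For their own model, the authors answered it by examples. Further numerical comparisons appear in \cite{ojo}. Rigorous results are of three kinds. Singular perturbation arguments give sufficient conditions for discarding line dynamics \cite{gross,baros}, but these can be very restrictive. In the case study of \cite{baros}, the admissible timescale ratio is about six orders of magnitude below the actual one. Robust-control tests can certify a reduction for a given system, after a frequency-domain computation for that system \cite{li,zhang}. Finally, the full model can be analyzed directly, either exactly when $R/X$ and the droop ratio are uniform \cite{gorbunov}, or through sufficient decentralized conditions \cite{haberle,multipliers}. To our knowledge, no earlier result bounds in advance how far the verdict of the high-fidelity model can be wrong on a general network.

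Three things stand in the way of such a bound. The retained Taylor term is small, but it determines the sign of the damping, so the remainder must be compared with this term. At large gains the controller modes are no longer slow. Moreover, the eigenvalues of a large heterogeneous system may be badly conditioned. We therefore borrow the viewpoint of backward error analysis and ask how much the \emph{inverter settings} must change to account for a disagreement.

The contributions are as follows. They concern ideal droop-controlled voltage sources on balanced RL networks, and the first three assume zero steady-state power flow.
\begin{enumerate}
\item Suppose that the voltage droop index $\nu$ is below one. If either model is stable throughout an explicit tolerance band on inertia and damping, the other is stable at its center (Theorem~\ref{th:main}). For fixed $\nu$ and a fixed range of $R/X$, the width of the band is $O(\tau^{-1/2})$. It does not depend on the size, topology or line lengths of the network, or on the frequency droop gains.
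\item For $\nu<1$, one norm computed from the reduced model can certify the full model and bound the error of simulated frequency transients (Theorem~\ref{th:trans}).
\item The threshold $\nu=1$ cannot be raised (Proposition~\ref{pr:threshold}). No model that uses only the admittance matrix and its first derivative improves on the rate $\tau^{-1/2}$ (Theorem~\ref{th:rate}).
\item At a loaded operating point with an angle difference of about $10^\circ$, the error can remain of order one as $\tau\to\infty$ (Proposition~\ref{pr:load}).
\end{enumerate}

\section{Two-Bus Model}\label{sec:2bus}

\subsection{Full and Reduced Equations}

All quantities are in per unit, and time is measured in units of $1/\omega_0$, where $\omega_0$ is the nominal frequency. Let $\theta$ and $\rho$ be the deviations of the angle and magnitude of an inverter voltage. Droop control with gains $m,n>0$ and filter constants $\tau_p,\tau_q>0$ reads
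\begin{equation}\label{droop}
J\ddot\theta+D\dot\theta=-P,\qquad E\dot\rho+F\rho=-Q,
\end{equation}
where $D=1/m$, $J=\tau_p/m$, $F=1/n$ and $E=\tau_q/n$.

A \emph{setting} is a choice of $J,D,E,F$ for every inverter. The \emph{box} of radius $\delta<1$ around a setting is obtained by changing each inertia $J$ and each damping $D$ independently, by at most the fraction $\delta$. In the \emph{wide box}, each $E$ and $F$ may also change by this fraction. Our guarantees use the box, and our counterexamples hold even for the wide box.

Connect the inverter to a stiff bus through a line with $X=1$ and $R=a>0$, and put $z=a+j$. At zero power flow, the linearized current satisfies $\dot I=-zI+\rho+j\theta$, and $P-jQ=I$. In the Laplace domain,
\begin{equation}\label{line}
\begin{bmatrix}P\\-Q\end{bmatrix}
=\begin{bmatrix}b(s)&g(s)\\ g(s)&-b(s)\end{bmatrix}
\begin{bmatrix}\theta\\ \rho\end{bmatrix},
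\end{equation}
where
\begin{equation}\label{bg}
b(s)=\frac{1}{(s+a)^2+1},\qquad g(s)=(s+a)\,b(s).
\end{equation}
Equations \eqref{droop} and \eqref{line} form the \emph{full} model. The \emph{reduced} model of \cite{source} replaces $b$ and $g$ by their Taylor polynomials of degree one at $s=0$.

\subsection{The Voltage Droop Threshold}

Define the index
\begin{equation}\label{nu2}
\nu=\frac{n}{2\tau_qR}=\frac{1}{2aE}.
\end{equation}
When it exceeds one, timescale separation alone does not make the reduction reliable.

\begin{proposition}\label{pr:threshold}
For every $\nu>1$ there are $a,c>0$ with the following property. If $\tau_p=\tau_q=\tau$ is large enough, $n=2a\nu\tau$, and $m$ is small enough, then the reduced model is stable and the full model is unstable throughout the wide box of radius $c$. For $a=1$ and $1<\nu<2$, the same holds with the two verdicts exchanged.
\end{proposition}

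\begin{IEEEproof}
Let $m\to0$ with the filter constants fixed. In either model, one eigenvalue tends to $-1/\tau_p$. Another equals
\[
-m\Big(b(0)+\frac{g(0)^2}{F+b(0)}\Big)+O(m^2)<0 .
\]
The others tend to the eigenvalues of the voltage loop at fixed angle. In the full model these are the zeros of $(\tau_qs+1)((s+a)^2+1)+n$. In the reduced model there is one, the zero of $(E-2a/|z|^4)s+F+b(0)$. By the Routh--Hurwitz test, the two loops are stable for $\nu$ below, and exponentially unstable for $\nu$ above,
\begin{equation}\label{limits}
\nu_f=1+\Big(a+\frac1{\tau_q}\Big)^2,\qquad \nu_r=\frac{(1+a^2)^2}{4a^2},
\end{equation}
respectively. Given $\nu>1$, choose $a$ so small that $1+a^2<\nu<\nu_r$. For all large $\tau$, the inequalities $\nu_f<\nu<\nu_r$ then hold on a wide box of fixed radius. This box is compact, so one small $m$ serves for all of it. For $a=1$ we have $\nu_r=1$ and $\nu_f>2$, and the same argument applies.
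\end{IEEEproof}

\subsection{Inequalities for One Line}

Below the threshold, the reduction error can be compared with the damping at every frequency. For real $g,b$, write
\[
\Phi(g-jb)=\begin{bmatrix}b&g\\g&-b\end{bmatrix},\qquad
\Pi=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\]
The map $\Phi$ is real-linear, and its spectral norm is $\|\Phi(y)\|=|y|$. For $y\ne0$ and $t>0$, the matrix $\Phi(y)+t\Pi$ has trace $t$ and determinant $bt-|y|^2$. Since $\im(1/y)=b/|y|^2$,
\begin{equation}\label{test}
\Phi(y)+t\Pi\succeq0\iff \im(1/y)\ge1/t .
\end{equation}

For real $s$, the matrix in \eqref{line} is
\[
\Phi\Big(\frac1{s+z}\Big)=\Phi\Big(\frac{z}{z^2-s^2}\Big)-s\,\Phi\Big(\frac1{z^2-s^2}\Big).
\]
The entries of the two values of $\Phi$ on the right are real rational functions of $s^2$. Hence the matrix in \eqref{line} equals $K_\omega-j\omega L_\omega$ at $s=j\omega$, where
\begin{equation}\label{KL}
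K_\omega=\Phi(z/\zeta),\quad L_\omega=\Phi(1/\zeta),\quad \zeta=z^2+\omega^2 .
\end{equation}
The reduced model uses $K_0-j\omega L_0$ instead. Write $1/\zeta=g'_\omega-jb'_\omega$. The key fact is that $\im\zeta=2a$ at every frequency. In particular,
\begin{equation}\label{circle}
b'_\omega=\frac{2a}{|\zeta|^2}\le\frac1{2a},\qquad
(b'_\omega)^2+(g'_\omega)^2=\frac{b'_\omega}{2a}.
\end{equation}

\begin{lemma}\label{le:line}
Let $0<\nu<1$, $\omega\ge0$ and $\beta\ge|z|^2/(2a(1-\nu))$. Put $W_\omega=L_\omega+\Pi/(2a\nu)$. Then
\begin{align}
L_\omega+\Pi/(2a)&\succeq0,\label{l1}\\
W_\omega&\succeq(1-\nu)\,b'_\omega I_2,\label{l2}\\
K_\omega&\preceq\beta W_\omega .\label{l3}
\end{align}
The error $\Delta=(K_\omega-K_0)-j\omega(L_\omega-L_0)$ satisfies
\begin{equation}\label{l4}
\|\Delta\|\le\frac{|z|}{2a}\,\omega^2(1+\omega)\sqrt{b'_\omega b'_0}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
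Inequality \eqref{l1} is \eqref{test} with $y=1/\zeta$.

The matrix $W_\omega-(1-\nu)b'_\omega I_2$ has upper left entry $\nu b'_\omega>0$. By \eqref{circle}, its determinant is
\[
\frac{b'_\omega}{2a}-\nu(2-\nu)(b'_\omega)^2-(g'_\omega)^2=(1-\nu)^2(b'_\omega)^2 .
\]
This proves \eqref{l2}.

For \eqref{l3}, put $x=2a\beta-|z|^2$, so that $x\ge2a\beta\nu>0$ and $|\beta-z|^2=\beta^2-x$. Then
\[
\im\frac{\zeta}{\beta-z}=\frac{\omega^2+x}{\beta^2-x}\ge\frac{x}{\beta^2}\ge\frac{2a\nu}{\beta}.
\]
Now apply \eqref{test} with $y=(\beta-z)/\zeta$ and $t=\beta/(2a\nu)$.

Finally, $z/\zeta-1/z=-\omega^2/(z\zeta)$ and $1/\zeta-1/z^2=-\omega^2/(z^2\zeta)$. Hence
\[
\|\Delta\|\le\frac{\omega^2(|z|+\omega)}{|z|^2|\zeta|}
=\frac{\omega^2(|z|+\omega)}{2a}\sqrt{b'_\omega b'_0},
\]
and \eqref{l4} follows from $|z|\ge1$.
\end{IEEEproof}

The matrix $W_\omega$ is the negative damping supplied by the line and the voltage loop together. Its positivity is a sign condition of the type studied for negative-imaginary systems \cite{lanzon}. The lemma shows that it also bounds both the stiffness and the reduction error. In an undamped oscillation, negative damping exactly balances the damping $D$ of the frequency loop. This balance is what removes the frequency droop gain from the final estimate.

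\section{Generalized Comparison of Reciprocal Models}\label{sec:general}

Fix $\omega>0$ and a positive diagonal $N\times N$ matrix $D$. Write vectors in $\mathbb C^{2N}$ as $v=(v_\theta,v_\rho)$, and put $\|v\|_A^2=v^*Av$ for $A\succeq0$. Consider matrices of the form
\begin{equation}\label{form}
T=\mathcal A+j\omega\,(D\oplus0-\cW),
\end{equation}
where $\mathcal A$ and $\cW$ are real symmetric, $\cW\succeq0$, and $\cW$ is positive definite on the subspace $v_\theta=0$. Such a matrix is reciprocal, meaning $T^{\mathsf T}=T$. Put
\[
[v]=\max\{\|v_\theta\|_D,\|v\|_{\cW}\}.
\]
If $Tv=0$ and $v\neq0$, the imaginary part of $v^*Tv$ gives
\begin{equation}\label{balance}
\|v_\theta\|_D=\|v\|_{\cW}>0 .
\end{equation}

If $T$ is invertible, let $(T^{-1})_{\theta\theta}$ be the upper left block of its inverse, and define
\begin{equation}\label{H}
H=j\omega D^{1/2}(T^{-1})_{\theta\theta}D^{1/2},\quad
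\mu(T)=\frac1{\|H\|+1/2}.
\end{equation}
For singular $T$, set $\mu(T)=0$. We call $\mu(T)$ the \emph{margin}. For a unit vector $x$, the \emph{response} to $x$ is the solution of $Tv=j\omega(D^{1/2}x,0)$. It satisfies $D^{1/2}v_\theta=Hx$ and
\begin{equation}\label{power}
v^*Tv=j\omega\,(Hx)^*x .
\end{equation}
The imaginary part of \eqref{power} gives $\|v\|_{\cW}^2\le\|Hx\|^2+\|Hx\|$. With $h=\|H\|$, it follows that
\begin{equation}\label{resp}
[v]^2\le h^2+h\le(h+1/2)^2 .
\end{equation}

\begin{lemma}\label{le:compare}
Let $T_1,T_2$ have the form \eqref{form} with the same $\omega$ and $D$, and let $[\,\cdot\,]_1,[\,\cdot\,]_2$ be their norms. Suppose that
\begin{equation}\label{close}
|u^{\mathsf T}(T_1-T_2)v|\le\omega e\,[u]_1[v]_2\quad\text{for all }u,v .
\end{equation}
Then $|\mu(T_1)-\mu(T_2)|\le e$. If both matrices are invertible and $h_i=\|H_i\|$, then
\begin{equation}\label{Hdiff}
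\|H_1-H_2\|\le e\sqrt{(h_1^2+h_1)(h_2^2+h_2)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that both are invertible. Let $u$ be the response of $T_1$ to $x$, and $v$ the response of $T_2$ to $y$. By symmetry,
\[
u^{\mathsf T}(T_2-T_1)v=j\omega\,x^{\mathsf T}(H_1-H_2)y .
\]
Thus \eqref{close} and \eqref{resp} give \eqref{Hdiff}. In particular $|h_1-h_2|\le e(h_1+\frac12)(h_2+\frac12)$, which is the claim about margins.

Suppose next that $T_1u=0$ with $u\ne0$, and that $T_2$ is invertible. By \eqref{balance} we may assume $[u]_1=\|u_\theta\|_D=1$. Let $v$ be the response of $T_2$ to $D^{1/2}\bar u_\theta$. Then $u^{\mathsf T}(T_2-T_1)v=j\omega$. Hence $1\le e(h_2+\frac12)$, that is, $\mu(T_2)\le e$. The case with the roles exchanged is identical, and the case of two singular matrices is trivial.
\end{IEEEproof}

The reduction error couples all inverters, whereas a change of settings is diagonal. Reciprocity allows one to be traded for the other with no factor depending on $N$. The next lemma is an instance of the known fact that the structured singular value of a complex symmetric matrix, for diagonal complex perturbations, equals its norm \cite{yamamoto}.

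\begin{lemma}\label{le:takagi}
If $\mu=\mu(T)<2$, there is a complex diagonal matrix $\Xi$ with $\|\Xi\|\le2\mu/(2-\mu)$ such that $T-j\omega(D\Xi\oplus0)$ is singular.
\end{lemma}

\begin{IEEEproof}
If $T$ is singular, take $\Xi=0$. Otherwise $h=\|H\|>0$ and $1/h=2\mu/(2-\mu)$. By Takagi's theorem \cite[Cor.~4.4.4]{horn}, the complex symmetric matrix $H$ equals $U\Sigma U^{\mathsf T}$, where $U$ is unitary and $\Sigma$ is the diagonal matrix of singular values. Hence $Hx=h\bar x$ for some unit vector $x$. Put $\Xi_{ii}=x_i/(h\bar x_i)$, or $\Xi_{ii}=0$ if $x_i=0$. The response $v$ to $x$ has $D^{1/2}v_\theta=h\bar x$, so $D\Xi v_\theta=D^{1/2}x$. Thus $v$ is the required null vector.
\end{IEEEproof}

\section{Network Generalization and Validity Certificates}\label{sec:net}

\subsection{Network Equations}

Consider $N$ inverters obeying \eqref{droop}, so that $J,D,E,F$ are now positive diagonal matrices. The network is any finite collection of series RL branches with $R_e,X_e>0$, including the coupling impedances. It may contain passive interior nodes and stiff buses. All voltages equal one at the operating point.

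We use loop currents, as in time-domain Kron reduction \cite{singh}. The branch currents that satisfy Kirchhoff's law at the interior nodes form a subspace with a real basis. Choose this basis so that the quadratic form of the reactances is the identity and that of the resistances is $\diag(a_k)$. Each $a_k$ lies between the smallest and largest of the ratios $R_e/X_e$. Let $c_k\in\mathbb R^N$ list the inverter currents of the $k$th basis vector. The modal currents then obey
\[
\dot\xi_k=-(a_k+j)\xi_k+c_k^{\mathsf T}(\rho+j\theta),\qquad I=\sum_kc_k\xi_k .
\]
Let $b_k,g_k$ be given by \eqref{bg} with $a=a_k$. Put $B(s)=\sum_kb_k(s)c_kc_k^{\mathsf T}$ and $G(s)=\sum_kg_k(s)c_kc_k^{\mathsf T}$. The full model has the characteristic matrix
\begin{equation}\label{Tf}
T_f(s)=\begin{bmatrix}Js^2+Ds+B(s)&G(s)\\G(s)&-Es-F-B(s)\end{bmatrix}.
\end{equation}
The reduced matrix $T_r(s)$ uses the Taylor polynomials $B_0-sB'$ and $G_0-sG'$ in place of $B(s)$ and $G(s)$. This is the network model of \cite{source} at zero load. It has $3N$ states, and it depends on the admittance matrix $Y=G-jB$ only through the value and first derivative at $s=0$.

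The conductance matrix of the resistances alone, seen from the inverters, is
\[
\Ydc=\sum_kc_kc_k^{\mathsf T}/a_k .
\]
We assume $\Ydc\neq0$. Its kernel $\mathcal N$ consists of the common angle shifts of islands without a stiff bus. These shifts contribute $d=\dim\mathcal N$ trivial zero eigenvalues. A model is called \emph{stable} if $s^{-d}\det T(s)$ has no zero with $\re s\ge0$. The eliminated currents have poles $-a_k\pm j$, so this is the usual state-space notion with the trivial modes removed.

\subsection{Uniform Validity of the Reduced Model}

The bound involves four numbers:
\begin{equation}\label{data}
\begin{aligned}
\tau&=\min_i\tau_{p,i},&\nu&=\tfrac12\lambda_{\max}(E^{-1}\Ydc),\\
\chi&=\max_e\frac{R_e^2+X_e^2}{2R_eX_e},&\gamma&=\max_e\frac{\sqrt{R_e^2+X_e^2}}{2R_e}.
\end{aligned}
\end{equation}
Note that $\chi\ge1$ and $\gamma\ge1/2$, and that $\nu$ extends \eqref{nu2}. For $\nu<1$, define
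\begin{equation}\label{delta}
\ob=\sqrt{\frac{\chi}{(1-\nu)\tau}},\quad
\eta=\frac{\gamma\,\ob(1+\ob)}{1-\nu},\quad
\delta=\frac{2\eta}{2-\eta}.
\end{equation}

\begin{theorem}\label{th:main}
Consider an RL network at zero power flow and a setting with $\nu<1$.
\begin{enumerate}
\item Every purely imaginary eigenvalue $j\omega$ of either model satisfies $|\omega|\le\ob$.
\item Suppose that $\eta<2/3$, so that $\delta<1$. If one model is stable and the other is not, then each model has a nonzero purely imaginary eigenvalue at some setting in the box of radius $\delta$.
\end{enumerate}
In particular, if $\eta<2/3$ and either model is stable throughout the box of radius $\delta$, then the other is stable at the given setting.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: summing over the modes.} Put $\beta=\chi/(1-\nu)=\tau\ob^2$. The function $(1+a^2)/(2a)$ is convex, and $\sqrt{1+a^2}/(2a)$ is decreasing. Hence they are at most $\chi$ and $\gamma$, respectively, at every $a_k$. Define
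\[
\cK_\omega=\sum_kK_\omega(a_k)\otimes c_kc_k^{\mathsf T},\quad
\cL_\omega=\sum_kL_\omega(a_k)\otimes c_kc_k^{\mathsf T},
\]
and $\cW_\omega=\cL_\omega+0\oplus E$. Then
\begin{equation}\label{split}
T_f(j\omega)=\cK_\omega-(\omega^2J\oplus F)+j\omega(D\oplus0-\cW_\omega).
\end{equation}
The same formula holds for $T_r(j\omega)$ with $\cK_0$ and $\cW_0$.

Since $E\succeq\Ydc/(2\nu)$, we have $\cW_\omega\succeq\sum_kW_\omega(a_k)\otimes c_kc_k^{\mathsf T}$. Inequalities \eqref{l1} and \eqref{l3} give
\begin{equation}\label{netineq}
\cW_\omega\succeq(1-\nu)(0\oplus E),\qquad \cK_\omega\preceq\beta\cW_\omega .
\end{equation}
For $v\in\mathbb C^{2N}$, put $v_k=(c_k^{\mathsf T}v_\theta,c_k^{\mathsf T}v_\rho)\in\mathbb C^2$. By \eqref{l4}, at $s=j\omega$,
\begin{equation}\label{rawerr}
|u^{\mathsf T}(T_f-T_r)v|\le\gamma\omega^2(1+\omega)\sum_k\sqrt{b'_{k,\omega}b'_{k,0}}\,|u_k||v_k| .
\end{equation}
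The Cauchy--Schwarz inequality and \eqref{l2} turn this into
\begin{equation}\label{err}
|u^{\mathsf T}(T_f-T_r)v|\le\omega\,e(\omega)\,\|u\|_{\cW_\omega}\|v\|_{\cW_0},
\end{equation}
where $e(\omega)=\gamma\omega(1+\omega)/(1-\nu)$. Note that $e(\ob)=\eta$.

\emph{Step 2: undamped oscillations are slow.} For $t\in[0,1]$, put $T_t=tT_f+(1-t)T_r$. At $s=j\omega$, this matrix has the form \eqref{split} with
\[
\cK=t\cK_\omega+(1-t)\cK_0,\qquad \cW=t\cW_\omega+(1-t)\cW_0 .
\]
These matrices also satisfy \eqref{netineq}, so Section~\ref{sec:general} applies. Let $T_t(j\omega)v=0$ with $\omega>0$ and $v\ne0$. The real part of $v^*T_tv$, together with $J\succeq\tau D$ and \eqref{balance}, gives
\[
\tau\omega^2\|v_\theta\|_D^2\le v^*\cK v\le\beta\|v\|_{\cW}^2=\beta\|v_\theta\|_D^2 .
\]
Since $v_\theta\neq0$, we obtain $\omega\le\ob$. The cases $t=0,1$ prove the first claim.

\emph{Step 3: a disagreement forces a crossing.} Put $f_t(s)=s^{-d}\det T_t(s)$. For $\theta_0\in\mathcal N$,
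\[
T_t(s)(\theta_0,0)=s\,((Js+D)\theta_0,0).
\]
Thus $f_t$ is analytic on $\re s\ge0$. Up to a nonzero constant, $f_t(0)$ is the determinant of the real map that sends $(\theta_0,\theta_1,\rho)\in\mathcal N\times\mathcal N^\perp\times\mathbb R^N$ to
\[
\big(D\theta_0+B_0\theta_1+G_0\rho,\ \ G_0\theta_1-(F+B_0)\rho\big).
\]
Suppose that this image is zero. Pairing the first component with $\theta_0$ gives $\theta_0=0$. Pairing the two components with $\theta_1$ and $-\rho$ and adding gives $\theta_1^{\mathsf T}B_0\theta_1+\rho^{\mathsf T}(F+B_0)\rho=0$. Since $B_0\succeq0$ has kernel $\mathcal N$, we get $\theta_1=\rho=0$. Hence $f_t(0)\ne0$.

As $|s|\to\infty$, the matrix $T_t(s)(s^{-2}I_N\oplus s^{-1}I_N)$ converges, uniformly in $t$, to a block triangular matrix with diagonal blocks $J$ and $(1-t)B'-E$. By \eqref{circle}, $0\preceq B'\preceq\Ydc/2\prec E$, so the limit is invertible. The zeros of $f_t$ therefore stay in a bounded set.

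Suppose now that exactly one model is stable. If no $f_t$ vanished on the imaginary axis, the argument principle would give $f_0$ and $f_1$ equally many zeros in the right half-plane, and the verdicts would agree. Hence $T_t(j\omega)$ is singular for some $t\in[0,1]$ and $\omega>0$. By Step~2, $\omega\le\ob$.

\emph{Step 4: moving the error into the settings.} We have $T_t-T_r=t(T_f-T_r)$ and $t\|u\|_{\cW_\omega}\le\|u\|_{\cW}$. By \eqref{err}, the pair $T_t,T_r$ satisfies \eqref{close} with $e=e(\omega)$. So does the pair $T_f,T_t$, because $(1-t)\|v\|_{\cW_0}\le\|v\|_{\cW}$. Since $\mu(T_t)=0$, Lemma~\ref{le:compare} yields
\begin{equation}\label{margins}
\mu(T_r(j\omega)),\ \mu(T_f(j\omega))\le e(\omega)\le\eta\,\omega/\ob .
\end{equation}
For either model, Lemma~\ref{le:takagi} now gives a diagonal $\Xi$ with $\|\Xi\|\le\delta\omega/\ob$. Subtracting $j\omega(D\Xi\oplus0)$ from the characteristic matrix is the same as replacing $D$ and $J$ by the real matrices
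\[
\hat D=D-D\re\Xi,\qquad \hat J=J-\omega^{-1}D\im\Xi .
\]
Each $D_i$ changes by at most the fraction $\delta$. Each $J_i$ changes by at most the fraction $\delta/(\ob\tau)=\delta\ob/\beta$. This is at most $\delta$, because $\beta\ge1$ and $\eta<2/3$ forces $\ob<1$. The new setting lies in the box and has the eigenvalue $j\omega$.
\end{IEEEproof}

Three observations follow.
\begin{enumerate}
\item The condition $\nu<1$ can be checked locally. Suppose that each inverter reaches the network only through its own coupling branch, of resistance $R_{c,i}$, ending at a non-inverter bus. Grounding all other buses can only increase the dissipation, so $\Ydc\preceq\diag(1/R_{c,i})$. It therefore suffices that $n_i<2\tau_{q,i}R_{c,i}$ for every $i$.
\item The network has resonances near $\omega=1$. If $\nu<1$ and $\ob<1$, no choice of frequency droop gains produces a crossing at that frequency.
\item Under the hypotheses of the theorem, a design rule proved for the reduced model becomes a rule for the full model once it is imposed on the whole box.
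\end{enumerate}

When the frequency droop gains are known, the tolerance can be smaller, and no upper bound on $R/X$ is needed.

\begin{corollary}\label{co:gain}
Let $\nu<1$, $\kappa=\lambda_{\max}(D^{-1}\Ydc)$ and $\beta_1=\kappa+2\nu/(1-\nu)$. If $\beta_1\tau\ge1$, then Theorem~\ref{th:main} also holds with
\[
\ob=\sqrt{\beta_1/\tau},\qquad\eta=\tfrac12\gamma\beta_1\ob(1+\ob),\qquad\delta=\frac{2\eta}{2-\eta}.
\]
\end{corollary}

\begin{IEEEproof}
By \eqref{netineq}, the norm $[\,\cdot\,]$ of any $T_t(j\omega)$ satisfies
\[
\sum_k|v_k|^2/a_k\le\kappa\|v_\theta\|_D^2+2\nu\|v_\rho\|_E^2\le\beta_1[v]^2 .
\]
The number $z/\zeta$ is the mean of $1/(z\pm j\omega)$, so $\|K_\omega\|\le1/a$. Hence $v^*\cK v\le\beta_1[v]^2$, and Step~2 gives the new $\ob$. By \eqref{circle} and \eqref{rawerr}, both pairs in Step~4 satisfy \eqref{close} with $e=\frac12\gamma\beta_1\omega(1+\omega)$. The rest of the proof is unchanged, since $\ob\tau=\sqrt{\beta_1\tau}\ge1$.
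\end{IEEEproof}

\subsection{A Computable Certificate and the Error in Transients}

Add a power disturbance $p$ to the first equation of \eqref{droop}. The transfer matrix from $D^{-1/2}p$ to the weighted frequencies $D^{1/2}\dot\theta$ is
\[
H(s)=sD^{1/2}(T(s)^{-1})_{\theta\theta}D^{1/2},
\]
in agreement with \eqref{H}. By Step~3 above, it is strictly proper and analytic at $s=0$. Denote its two versions by $H_f$ and $H_r$. The following test replaces a search over the box by a single norm.

\begin{theorem}\label{th:trans}
Consider an RL network at zero power flow and a setting with $\nu<1$. Let $\eta$ be given by \eqref{delta}. Suppose that the reduced model is stable, and put $h=\sup_\omega\|H_r(j\omega)\|$. If $\eta(h+\frac12)<1$, the full model is stable. If $\eta(h+1)\le\frac18$, then also
\begin{equation}\label{Hinf}
\sup_\omega\|H_f(j\omega)-H_r(j\omega)\|\le8\eta(h+1)^2 .
\end{equation}
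\end{theorem}

\begin{IEEEproof}
If the full model were not stable, \eqref{margins} would give $1/(h+\frac12)\le\eta$. (The derivation of \eqref{margins} does not use $\eta<2/3$.) This proves the first claim. For the second, note that $\ob\le2\eta\le\frac14$.

Let $0<\omega\le2\ob$. Then $e(\omega)\le4\eta$ and $\mu(T_r)\ge1/(h+1)$. By \eqref{err} and Lemma~\ref{le:compare}, $\mu(T_f)\ge1/(2h+2)$. The right side of \eqref{Hdiff} is at most $e(\omega)/(\mu(T_f)\mu(T_r))\le8\eta(h+1)^2$.

Let $\omega\ge2\ob$. For either model put $h_\omega=\|H(j\omega)\|$, and choose a unit vector $x$ with $\|Hx\|=h_\omega$. The real part of \eqref{power}, with \eqref{resp} and \eqref{netineq}, gives
\[
\tau\omega^2h_\omega^2\le\beta(h_\omega^2+h_\omega)+\omega h_\omega .
\]
Since $1\le\beta=\tau\ob^2\le\tau\omega^2/4$, it follows that $h_\omega\le\frac43\ob^2(1+\omega)/\omega^2$. If $\omega\le1$, then $h_\omega\le\frac23$, $h_\omega^2+h_\omega\le5\ob^2/\omega^2$ and $e(\omega)\le2\eta\omega/\ob$. Thus \eqref{Hdiff} bounds the error by $5\eta$. If $\omega\ge1$, both norms are at most $\frac83\ob^2$, so the error is at most $3\eta$.
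\end{IEEEproof}

By Parseval's identity, \eqref{Hinf} bounds the $L^2$ error of the weighted frequencies for every square-integrable disturbance applied from rest.

\section{Evaluation of the Bounds}\label{sec:eval}

\subsection{Size of the Tolerance}

The two-bus data of \cite{source}, with a 1~km line, give approximately $R=X$, $\tau=10$, $\nu=1/8$ and $\kappa=1/4$. Table~\ref{tab} evaluates $\delta$ for these values and for a slower filter. At $\tau=10$ the bound that covers all frequency gains is coarse, while the bound that uses $\kappa$ is a few percent.

\begin{table}[t]
\caption{Guaranteed Tolerance $\delta$ for $R=X$ and $\nu=1/8$}\label{tab}
\centering
\begin{tabular}{l|c|c}
&$\tau=10$&$\tau=100$\\ \hline
All frequency gains (Theorem~\ref{th:main})&45\%&10.1\%\\
$\kappa=1/4$ (Corollary~\ref{co:gain})&5.6\%&1.5\%\\ \hline
\end{tabular}
\end{table}

The threshold also matters at practical values. The coupling inductor of \cite{source} alone has $a\approx0.27$. At $\tau_q=10$, \eqref{limits} gives $\nu_f\approx1.14$ and $\nu_r\approx3.9$. For a direct connection with small frequency droop, the reduced model thus overestimates the admissible voltage droop by a factor of about $3.4$.

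\subsection{Optimality of the Rate}

The neglected Taylor term has relative size $\omega^2=O(1/\tau)$, which suggests a tolerance of order $1/\tau$. The next result shows that this is too optimistic.

\begin{theorem}\label{th:rate}
There are a constant $c>0$ and two unloaded networks with two inverters each, with all $R_e/X_e\in[1/3,3]$ and with the same $B_0,G_0,B',G'$, for which the following holds. For arbitrarily large $\tau$ there is a setting with $\nu\le1/2$ at which the full model of the first network is unstable. The full model of the second network and the common reduced model are stable throughout the wide box of radius $c\tau^{-1/2}$ around this setting.
\end{theorem}

\begin{IEEEproof}
\emph{The networks.} Join each inverter to a central node by an impedance $Z_1$, and join that node to a stiff bus by $Z_0$, where
\[
Z_1=\frac{(1+\lambda)(s+3+j)}{10},\qquad Z_1+2Z_0=\frac{s+1+j}2 .
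\]
Add five parallel lines between the inverters, with admittances $\ell_k/(s+z_k)$ and small $\ell_k>0$. Equal and opposite inverter voltages see, respectively, the admittances
\[
y_+=\frac1{Z_1+2Z_0},\qquad y_-=\frac1{Z_1}+2\sum_{k=1}^5\frac{\ell_k}{s+z_k}.
\]
For real $s$ put $b_\pm=-\im y_\pm$, so that $b_+(0)=1$. Choose the small number $\lambda$ so that $b_-(0)=1$ as well. Then
\begin{align*}
B_{11}=B_{22}&=(b_++b_-)/2=1-\alpha s+O(s^2),\\
B_{12}&=(b_+-b_-)/2=w_1s+w_2s^2+O(s^3).
\end{align*}
As $\ell\to0$, $(\alpha,w_1,w_2)\to(0.8,-0.2,0.12)$, and the $R/X$ ratio of $Z_0$ tends to $1/2$.

With $z=a+j$, the real and imaginary parts of $z^{-1}$ and $z^{-2}$, together with $\im z^{-3}$, are linearly independent functions of $a\in[1,2]$. This follows from the uniqueness of partial fractions. Choose the five ratios $\re z_k\in[1,2]$ so that the matrix of values of these functions is invertible. We can then vary $\ell$ so that $\sum\ell_kz_k^{-1}$ and $\sum\ell_kz_k^{-2}$ stay fixed while $\im\sum\ell_kz_k^{-3}$ changes. This gives two networks with the same reduced model and different values of $w_2>0$.

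\emph{The eigenvalues.} First freeze the voltage magnitudes, that is, take $n_i=0$. The characteristic equation is
\[
(J_1s^2+D_1s+B_{11})(J_2s^2+D_2s+B_{11})=B_{12}^2 .
\]
Put $J_i=\varepsilon^{-2}(1+\varepsilon x_i)$, $D_i=\alpha+\varepsilon d_i$ and $s=j\varepsilon(1+\varepsilon y)$. Division by $\varepsilon^2$ gives
\begin{multline*}
(2y+x_1)(2y+x_2)+w_1^2+\varepsilon r(y)\\
=j\varepsilon\big[d_1(2y+x_2)+d_2(2y+x_1)-2w_1w_2\big]+O(\varepsilon^2),
\end{multline*}
where $r$ is a polynomial with real coefficients. Take $x_1=1$, $x_2=-1$ and $d_1=d_2=d_0$. At $\varepsilon=0$ the roots $y=\pm\frac12\sqrt{1-w_1^2}$ are real and simple. The implicit function theorem yields
\begin{equation}\label{growth}
\re s=\frac{\varepsilon^3}2\Big(-d_0\pm\frac{w_1w_2}{\sqrt{1-w_1^2}}\Big)+O(\varepsilon^4).
\end{equation}
For nearby $(x_i,d_i)$ the limiting roots remain real and simple. Hence $\re s$ is still of order $\varepsilon^3$, with a continuous leading coefficient and a uniform remainder. The same computation with $w_2=0$ covers the reduced model. These two roots and their conjugates are all the eigenvalues of that model. The remaining eigenvalues of the full model tend to $-a_k\pm j$ as $\varepsilon\to0$.

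Choose $d_0$ strictly between the two values of $|w_1w_2|/\sqrt{1-w_1^2}$. By \eqref{growth}, for small $\varepsilon$ the network with the larger $w_2$ is unstable. The other network and the reduced model are stable for all $(x_i,d_i)$ in a fixed neighborhood of the nominal values. This neighborhood contains a box of radius proportional to $\varepsilon$, and $\tau\sim1/(\alpha\varepsilon^2)$.

Finally, fix $\varepsilon$ and $\tau_{q,i}=\tau_{p,i}$, and let the $n_i$ be small and positive. The state matrices are continuous in $n_i$ at zero, where the additional eigenvalues are $-1/\tau_{q,i}$. By compactness the conclusions persist on the wide box, and $\nu\le1/2$.
\end{IEEEproof}

Consequently, no stability test that sees the network only through $B_0,G_0,B',G'$ can have the two-way property of Theorem~\ref{th:main} with a tolerance $o(\tau^{-1/2})$. The second network would force such a test to approve a whole box of radius $\frac c2\tau^{-1/2}$. That approval would in turn imply the stability of the first network. In this sense the model of \cite{source} makes the best possible use of its data, up to a constant factor.

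\subsection{Loaded Operating Points}

Power flow through lossy lines destroys the symmetry of $T$, on which Section~\ref{sec:general} rests. The conclusion of Theorem~\ref{th:main} can then fail as well. Here the reduced model is again obtained by replacing $Y(s)$ with its Taylor polynomial of degree one.

\begin{proposition}\label{pr:load}
There are a constant $c>0$ and a network with two inverters and $R_e/X_e\in[1/3,3]$, operated at the angle difference $\psi=\arctan(2/11)$, for which the following holds. For arbitrarily large $\tau$ there is a setting with $\nu\le1/2$ at which the full model is unstable, although the reduced model is stable throughout the wide box of radius $c$.
\end{proposition}

\begin{IEEEproof}
Use the star of the previous proof without the parallel lines, with $Z_1=3+q$ and $Z_0=\frac52(1+3q)$, where $q=s+j$. Choose the set points so that the stiff bus and inverter~1 have voltage $1$, and inverter~2 has voltage $e^{j\psi}$. As before, it suffices to treat $n_i=0$. The angles then determine the active power deviations through the matrix
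\[
S_{ik}(s)=-\im\big(\bar V_iV_kY_{ik}(s)\big)-\delta_{ik}Q_i\qquad(s\text{ real}),
\]
where $V_i,Q_i$ are equilibrium values and $\delta_{ik}$ is the Kronecker symbol. The mutual admittance
\[
-Y_{12}=\frac{5(1+3q)}{16(1+2q)(3+q)}
\]
has the phase
\[
\phi(s)=\arccot(s+\tfrac13)-\arccot(s+\tfrac12)-\arccot(s+3).
\]
Direct computation gives $\phi(0)=-\psi$, $\phi'(0)=0$ and $\phi''(0)=-4/25$. Since $S_{12}=|Y_{12}|\sin(\phi+\psi)$ and $S_{21}=|Y_{12}|\sin(\phi-\psi)$, we obtain
\[
S_{12}=O(s^2),\qquad S_{12}S_{21}=\sigma^2s^2+O(s^3)
\]
for some $\sigma>0$. Also $S_{ii}=k_i-\alpha s+O(s^2)$ with $\alpha=B'_{11}>0$.

By rotational invariance, $k_i$ is minus the sum of the static couplings of inverter $i$ to the other inverter and to the stiff bus. The first coupling is nonpositive. The second is a positive multiple of $-\sin(\arctan2+\arg V_i)$, which is negative. Hence $k_i>0$.

The reduced model is triangular, so it is stable whenever $D_1,D_2>\alpha$. Take $D_i=\alpha+\sigma/2$ and $J_i=k_i/\varepsilon^2$. With $s=j\varepsilon+\varepsilon^2y$, the characteristic equation of the full model becomes
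\[
(2k_1y+\sigma/2)(2k_2y+\sigma/2)=\sigma^2+O(\varepsilon).
\]
At $\varepsilon=0$ it has a simple positive root. The full model is therefore unstable for all small $\varepsilon$.
\end{IEEEproof}

\section{Conclusion}

For RL microgrids linearized at zero power flow, with $R/X$ in a fixed range, the reliability of the three-state model is governed by the voltage droop index $\nu$. Below one, any wrong verdict is accounted for by a tolerance of order $\tau^{-1/2}$ on inertia and damping, whatever the network size and the frequency droop gains. No model built from the same network data has a better rate. Above one, the model can approve unstable systems however slow the filters are.

The analysis assumes ideal inner control loops and no shunt capacitance, and it does not treat the borderline case $\nu=1$. Proposition~\ref{pr:load} excludes an extension to all loaded operating points. Whether a bound independent of network size holds under sufficiently light load remains open.

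\end{document}
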